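\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\br}{\mathbf r}
\newcommand{\IC}{\mathbb C}
\newcommand{\IR}{\mathbb R}
\newcommand{\IN}{\mathbb N}
\newcommand{\IZ}{\mathbb Z}
\newcommand{\IE}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\comp}{comp}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[The response matrix for extended objects]{Restricted Isometry of the Response Matrix for Extended Objects}
\author{Claude}
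\date{Autonomous unpublished manuscript}

\begin{abstract}
An array of $n$ antennas, placed independently and uniformly in a square aperture, records an $n\times n$ response matrix. We work in the Born and paraxial approximations. If the aperture is an integer multiple of the Rayleigh aperture, we prove that the sensing matrix is, with high probability, a near isometry simultaneously on all grid scenes whose support has area at most $n^2$, perimeter at most $n^{3/2}$ and at most $n$ components, each bound divided by a polylogarithmic factor. Positions, shapes and amplitudes are otherwise arbitrary, and the bound on the area is optimal up to that factor.

For every aperture larger than half the Rayleigh aperture, a convex program recovers all such scenes exactly and stably. For similar scenes off the grid it recovers the smoothly tapered data of the filled aperture, up to the noise and a rapidly decaying error. For unstructured point targets the same estimate gives restricted isometry of order $n^{3/2}$ up to logarithms; we do not reach order $n^2$ in that case.
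\end{abstract}

\maketitle

\section{Introduction}

In active array imaging each of $n$ antennas transmits in turn while all of them listen. The $n^2$ echoes form the response matrix. In the Born approximation they depend linearly on the scene: $Y=\bA X$, where $X\in\IC^m$ lists the reflectivities of $m$ resolution cells. An array is built once and then used on whatever comes before it. So one wants to know which scenes a single array can recover, all of them and stably, and whether they may occupy nearly $n^2$ cells.

In compressed sensing such uniform statements usually come from the {\em restricted isometry property} (RIP) of Cand\`es and Tao \cite{CT},
\begin{equation}\label{rip}
(1-\delta)\|X\|^2\le\|\bA X\|^2\le(1+\delta)\|X\|^2
\end{equation}
for all $X$ in a prescribed class. For sparse vectors, (\ref{rip}) with small $\delta$ gives stable recovery by Basis Pursuit (BP) \cite{CRT}. Versions for clustered supports are given in \cite{BCDH,EM}.

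Fannjiang, Yan and Strohmer \cite{FYS} studied the response matrix of a random array by means of incoherence. Up to logarithms, they recover $n^2$ point targets with random positions and phases, but only $n$ arbitrary ones. They left two questions open. The first is whether the RIP can give a uniform result that is quadratic in $n$. The second is how to treat extended targets, for which their method would need more and more antennas as the mesh is refined.

H\"ugel, Rauhut and Strohmer \cite{HRS} later proved that one scene of $s$ targets, fixed before the array is drawn, is recovered when $n^2\ge Cs\ln^2m$. They also proved (\ref{rip}) on one fixed support, and they record the RIP as an open problem. For separate random transmit and receive arrays, the uniform guarantee of \cite{RHE} needs a number of data quadratic in $s$. The RIP of \cite{DR} uses random waveforms as a further source of randomness. Extended targets are treated in \cite{Fan} with independently drawn single-input single-output measurements.

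In this paper we take the two questions together and prove the RIP at the quadratic rate for extended targets. The array is that of \cite{FYS}, and nothing about the scene is random.

The difficulty is that $\bA$ has $n^2$ rows but depends on only $2n$ random numbers. The antennas all fall close together with probability $e^{-O(n\ln m)}$, so one cannot take a union bound over a net in dimension $n^2$. The same obstacle meets the chaining of Rudelson and Vershynin \cite{RV} if one regards each transmitter as a vector-valued sample and covers the vectors of echoes, as in the framework of \cite{JL}.

We cover only the {\em energies} of these $n$ vectors. On a known support the energies can be imitated by a density matrix with a very short description. This step uses the matrix exponentiated gradient update \cite{TRW} in the way it is used for learning quantum states \cite{Aar,ACHKN}. The passage from mistake bounds to covering numbers appears in \cite{Zha}, and an entropy descent is used for the scalar RIP in \cite{BIK}. To handle an unknown support we combine this step with a bilinear form of Maurey's sampling argument \cite{Pis}. The outcome is a concentration inequality for random matrices, uniform over supports, which we apply first to the receivers and then to the transmitters.

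Section \ref{sec2} sets up the problem and states the results. Section \ref{sec3} proves the concentration inequality. Section \ref{sec4} derives the RIP and the recovery theorems, on and off the grid. Two routine arguments are placed in the appendices.

\section{Problem formulations and main results}\label{sec2}

The antennas lie in the plane $\{z=0\}$ and the targets in the plane $\{z=z_0\}$. We identify both planes with $\IR^2$. Up to a constant factor, the paraxial Green function at wavelength $\lambda$ is
\begin{equation}\label{green}
g(\ba,\br)=e^{i\omega|\ba-\br|^2/(2z_0)},\qquad\omega=2\pi/\lambda .
\end{equation}
In the {\em sensor ensemble} of \cite{FYS} the antennas $\ba_1,\dots,\ba_n$ are independent and uniform in $[0,A]^2$. The grid consists of the points $\br_k=\ell k$, where $k$ runs over a set $\cM\subset\IZ^2$ of $m$ elements. The sensing matrix $\bA\in\IC^{n^2\times m}$ is given by
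\begin{equation}\label{rm}
(\bA X)_{ij}=\frac1n\sum_{k\in\cM}g(\ba_i,\br_k)\,g(\ba_j,\br_k)\,X_k .
\end{equation}
The aperture enters through
\[
\rho=\frac{\lambda z_0}{\ell A},
\]
and $\rho=1$ is the Rayleigh aperture.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. The letters $C,c$ denote positive constants, absolute unless they carry subscripts, which may change from line to line. In the imaging results we assume $m,n\ge2$, fix a failure probability $\epsilon\in(0,1)$, and put
\[
\Lambda_0=\ln(mn/\epsilon).
\]

Let $S\subset\IZ^2$ be finite. Its perimeter $|\partial S|$ is the number of pairs of horizontal or vertical neighbors with exactly one member in $S$. Let $\comp(S)$ be its number of connected components, where diagonal neighbors also count as connected. Define the {\em extent} of $S$ by
\[
\ext(S)=|S|+\sqrt n\,|\partial S|+n\comp(S).
\]

\medskip
\noindent{\bf Result A.} {\em Suppose $1/\rho\in\IN$ and $0<\delta<1$. With probability at least $1-\epsilon$ over the sensor ensemble, (\ref{rip}) holds for {\bf all} $X$ that vanish outside some set $S$ with
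\[
\ext(S)\le c\,\delta^2n^2/\Lambda_0^{10}.
\]}

Up to logarithms this allows one object of area $n^2$, or $n$ compact objects of area $n$ each, anywhere in the field of view. The response matrix is symmetric, so $\bA$ has rank at most $n(n+1)/2$, and no array satisfies (\ref{rip}) on a support with more points than that.

Result A is a case of Theorem \ref{thm:rip}. That theorem allows any bounded Green function, any distribution of the antennas and any family of shapes. In the setting of Result A, for fixed $\delta$ and a family of polynomial size, it covers all unions of $t$ shapes of total area $s$ as soon as, up to logarithms,
\[
s\le n^2\quad\text{and}\quad st\le n^3 .
\]

For reconstruction, let $h=\lceil\sqrt n\rceil$ and divide $\IZ^2$ into $h\times h$ squares, called {\em tiles}. For a partition $\cD$ of $\cM$, such as the one induced by the tiles, block BP is the convex program
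\begin{equation}\label{bp}
\min\ \|Z\|_{2,1}:=\sum_{Q\in\cD}\|Z_Q\|\qquad\text{s.t. }\ \|\bA Z-Y\|\le\eta .
\end{equation}

\medskip
\noindent{\bf Result B.} {\em Suppose $\rho<2$. With probability at least $1-\epsilon$, the following holds for {\bf all} $X$ that vanish outside some set $S$ with $\ext(S)\le c_\rho n^2/\Lambda_0^{10}$. If $\|\bA X-Y\|\le\eta$, block BP on the tiles returns $X$ with error at most $C_\rho\eta$. In particular, recovery from noiseless data is exact.}
\medskip

See Theorem \ref{thm:bp} for the general statement and Theorem \ref{thm:omp} for a greedy algorithm that handles overlapping shapes. No integrality condition on $\rho$ is needed, and the threshold $\rho=2$ cannot be raised for any array (Remark \ref{rmk:half}).

A real extended object is not carried by a grid, and the natural aim is to reconstruct what the completely filled aperture would have measured. The last result is stated roughly here and precisely in Theorem \ref{thm:off}.

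\medskip
\noindent{\bf Result C.} {\em Use a computational grid with $\rho=2$, and fix a smooth taper. With probability at least $1-\epsilon$, the following holds for {\bf all} finite complex measures carried by at most a small multiple of $n/\Lambda_0^{10}$ tiles away from the edge of the grid. A variant of block BP recovers the tapered data of the filled aperture. The error is bounded by a constant times the noise level, plus the total variation of the measure times a factor that decays faster than any power of $n$.}
\medskip

These tiles cover on the order of $n^2/\Lambda_0^{10}$ Rayleigh cells. Thus structure below the resolution limit does not increase the number of antennas needed.

\section{Sums of random matrices}\label{sec3}

A {\em dictionary} $\cD$ is a nonempty family of nonempty subsets of $\{1,\dots,m\}$, called {\em shapes}. Shapes may overlap. Let $\cX_q$ be the set of unit vectors in $\IC^m$ supported in a union of at most $q$ shapes. For Hermitian $H$ put
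\[
\|H\|_{\cD,q}=\sup_{x\in\cX_q}|x^*Hx| .
\]
This is the largest spectral norm of a principal submatrix $H_{SS}$, where $S$ is such a union. For the dictionary of singletons we write $\|H\|_{(q)}$.

\begin{theorem}\label{thm:sum}
Let $M_1,\dots,M_n$ be independent copies of a bounded random Hermitian $m\times m$ matrix $M$. Suppose that for some $\kappa>0$, almost surely,
\begin{equation}\label{hyp}
M\succeq-I,\qquad\|M\|_{\cD,q}\le\psi(q):=\sqrt{q\kappa}+q\kappa\quad\text{for all }q\in\IN .
\end{equation}
Let $t\in\IN$ and $\Lambda\ge\max\{1,\ln m,\ln n,\ln|\cD|\}$, and put
\[
\tau=2+t\psi(1),\qquad\mu=2+\|\IE M\|,\qquad\theta=\tau\Lambda^5/n .
\]
Then, with probability at least $1-e^{-4\Lambda}$,
\[
\Big\|\frac1n\sum_{j=1}^nM_j-\IE M\Big\|_{\cD,t}\le C\big(\sqrt{\mu\theta}+\theta\big).
\]
\end{theorem}

Neither the size of the shapes nor the rank of $M$ appears in this bound, except through $\kappa$ and $\ln m$.

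\begin{proof}
For $T\subset\IR^N$, let $\cN(T,\nu)$ be the least number of closed balls of radius $\nu$ in the maximum norm that cover $T$. We use two covering estimates. The first treats a known support and is an ingredient of the second.

\begin{theorem}\label{thm:known}
Let $P_1,\dots,P_N$ be positive semidefinite $D\times D$ matrices of norm at most $R$, and let $T=\{(\sqrt{w^*P_jw})_{j\le N}:\|w\|\le1\}$. Then for all $\nu>0$
\[
\ln\cN(T,\nu)\le4R\,\nu^{-2}\ln(D+1)\ln(2N+1).
\]
\end{theorem}

\begin{theorem}\label{thm:unknown}
Let $M_1,\dots,M_n$ be fixed Hermitian matrices satisfying (\ref{hyp}), and let $t,\tau,\Lambda$ be as in Theorem \ref{thm:sum}. Put $Z_j(x)=2+x^*M_jx$ and $T=\{(\sqrt{Z_j(x)})_{j\le n}:x\in\cX_t\}$. Then $1\le Z_j\le\tau$ on $\cX_t$, and for all $\nu>0$
\[
\ln\cN(T,\nu)\le C\tau\Lambda^3\nu^{-2}.
\]
\end{theorem}

Estimates of this form give concentration by the argument of \cite{RV}. We prove the following version in Appendix \ref{app:chain}.

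\begin{proposition}\label{prop:chain}
Let $Z_1,\dots,Z_n$ be i.i.d.\ random continuous functions on a compact set $\cX\subset\IC^m$, with $0\le Z_j\le\Delta$ and $\IE Z_j(x)\le\mu$ for all $x$. Suppose that almost surely the set $T=\{(\sqrt{Z_j(x)})_{j\le n}:x\in\cX\}$ satisfies $\ln\cN(T,\nu)\le\Delta\nu^{-2}$ for all $\nu>0$. Let $\Lambda\ge\max\{1,\ln n\}$ and $\theta'=\Delta\Lambda^2/n$. Then, with probability at least $1-e^{-4\Lambda}$,
\[
\sup_{x\in\cX}\Big|\frac1n\sum_{j=1}^nZ_j(x)-\IE Z_1(x)\Big|\le C\big(\sqrt{\mu\theta'}+\theta'\big).
\]
\end{proposition}

By Theorem \ref{thm:unknown}, the proposition applies to $Z_j(x)=2+x^*M_jx$ on $\cX_t$ with $\Delta=C\tau\Lambda^3$. This gives Theorem \ref{thm:sum}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:known}: known support}

\begin{proof}
By scaling we may take $R=1$. Add one coordinate, on which all $P_j$ vanish, and extend $w$ to a unit vector in $\IC^{D+1}$.

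We construct Hermitian matrices $H_0=0,H_1,\dots$ as follows. Given $H_k$, let $\varrho_k=e^{H_k}/\tr e^{H_k}$. Look for an index $j$ such that the numbers $p=w^*P_jw$ and $p'=\tr(\varrho_kP_j)$ satisfy $|\sqrt p-\sqrt{p'}|>\nu$. If there is none, stop. Otherwise set
\[
H_{k+1}=H_k+\vartheta P_j,\qquad\vartheta=\operatorname{sgn}(p-p')\,\frac{\nu}{2\max\{\sqrt{p'},\nu\}} .
\]

The potential $\Psi_k=\ln\tr e^{H_k}-w^*H_kw$ is nonnegative, and $\Psi_0=\ln(D+1)$. Since $|\vartheta|\le1/2$ and $0\preceq P_j\preceq I$, we have $e^{\vartheta P_j}\preceq I+(\vartheta+\vartheta^2)P_j$. The Golden--Thompson inequality $\tr e^{H+H'}\le\tr(e^He^{H'})$ for Hermitian $H,H'$ \cite{Bha} therefore gives
\[
\Psi_{k+1}-\Psi_k\le(\vartheta+\vartheta^2)p'-\vartheta p=-|\vartheta|\,|p-p'|+\vartheta^2p' .
\]
Here $\vartheta^2p'\le\nu^2/4$, while
\[
|p-p'|=|\sqrt p-\sqrt{p'}|\,(\sqrt p+\sqrt{p'})\ge\nu\max\{\sqrt{p'},\nu\}.
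\]
So each step lowers $\Psi_k$ by at least $\nu^2/4$, and the process stops after at most $K=\lfloor4\nu^{-2}\ln(D+1)\rfloor$ steps.

When it stops, $(\sqrt{\tr(\varrho_kP_j)})_j$ is within $\nu$ of $(\sqrt{w^*P_jw})_j$. The number $|\vartheta|$ depends only on $H_k$ and $j$. Hence the final $\varrho_k$ is determined by the list of indices and signs used, without further reference to $w$. There are at most $(2N+1)^K$ such lists.
\end{proof}

\subsection{Proof of Theorem \ref{thm:unknown}: unknown support}

\begin{proof}
Since $M_j\succeq-I$ and $\psi(t)\le t\psi(1)$, we have $1\le Z_j\le\tau$. One ball thus suffices if $\nu\ge\sqrt\tau$. For $\nu<\sqrt\tau$ it is enough to find a cover of the stated size with radius $C\nu$. Put $q=\lceil\tau/\nu^2\rceil$, so that
\begin{equation}\label{q}
\tau/\nu^2\le q\le2\tau/\nu^2 .
\end{equation}

If $q\ge t$, there are at most $|\cD|^t\le e^{q\Lambda}$ unions $S$ of at most $t$ shapes. Applying Theorem \ref{thm:known} on each of them, with $P_j=(2I+M_j)_{SS}$ and $R=\tau$, proves the claim. From now on $q<t$. Fix $x\in\cX_t$ and write $Z_j=Z_j(x)$.

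\smallskip
{\em Step 1: sampling $2q$ shapes.} Write $x=\sum_i\sqrt{p_i}\,e_i$ with at most $t$ terms, where $p_i>0$ and the $e_i$ are unit vectors with disjoint supports, each inside a shape. Then $\sum_ip_i=1$. Let $\xi$ be the random vector equal to $e_i/\sqrt{p_i}$ with probability $p_i$. We have
\[
\IE\xi=x,\qquad\IE\xi\xi^*=\sum_ie_ie_i^*=:\Pi ,
\]
and $\Pi$ is an orthogonal projection with $\Pi x=x$. Let $u$ and $v$ be independent, each an average of $q$ independent copies of $\xi$. Both have mean $x$ and covariance $K=(\Pi-xx^*)/q\preceq\Pi/q$.

The three terms in
\[
u^*M_jv-x^*M_jx=(u-x)^*M_jx+x^*M_j(v-x)+(u-x)^*M_j(v-x)
\]
are uncorrelated and have mean zero. Hence
\begin{align*}
\IE|u^*M_jv-x^*M_jx|^2&=2x^*M_jKM_jx+\tr(M_jKM_jK)\\
&\le\frac2q\|\Pi M_jx\|^2+\frac1{q^2}\sum_{i,i'}|e_i^*M_je_{i'}|^2 .
\end{align*}
The double sum is at most $t^2\psi(2)^2\le4\tau^2$. The matrix $P=\Pi(2I+M_j)\Pi$ satisfies $0\preceq P\preceq\tau I$ and $x^*Px=Z_j\ge1$, so
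\[
\|\Pi M_jx\|^2=\|Px-2x\|^2=\|Px\|^2-4Z_j+4\le\tau Z_j .
\]
By (\ref{q}) we obtain
\begin{equation}\label{var}
\IE|u^*M_jv-x^*M_jx|^2\le2\nu^2Z_j+4\nu^4 .
\end{equation}

\smallskip
{\em Step 2: passing to positive forms.} Let $U$ be the union of the $2q$ shapes drawn, and let $w_\pm=(u\pm v)/2\in\IC^U$. Put $\gamma=\min\{1,\psi(2q)\}$ and define on $\IC^U$
\[
P_0=\gamma I,\qquad P_j=(M_j)_{UU}+\gamma I\quad(1\le j\le n).
\]
By (\ref{hyp}) these matrices are positive semidefinite and have norm at most $2\psi(2q)$. Polarization gives
\begin{equation}\label{polar}
\re u^*M_jv=w_+^*(P_j-P_0)w_+-w_-^*(P_j-P_0)w_- .
\end{equation}
Put $V=\nu^2+\gamma t/q$. By the parallelogram law,
\begin{equation}\label{m1}
\IE\big(\|w_+\|^2+\|w_-\|^2\big)=\IE\|u\|^2\le1+t/q\le2t/q .
\end{equation}
In the same way, for $j\ge1$,
\begin{align}
\IE\big(w_+^*P_jw_++w_-^*P_jw_-\big)&=\Big(1-\frac1q\Big)(x^*M_jx+\gamma)+\frac1q\sum_i(e_i^*M_je_i+\gamma)\nonumber\\
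&\le Z_j+\frac tq\big(\psi(1)+\gamma\big)\le Z_j+V.\label{m2}
\end{align}
Apply Markov's inequality to (\ref{var}), (\ref{m1}) and (\ref{m2}). For each fixed $j\ge1$, with probability at least $0.97$,
\begin{equation}\label{good}
\begin{gathered}
|u^*M_jv-x^*M_jx|\le20\big(\nu\sqrt{Z_j}+\nu^2\big),\\
\|w_\pm\|^2\le200\,t/q,\qquad w_\pm^*P_jw_\pm\le100(Z_j+V).
\end{gathered}
\end{equation}
On this event also $w_\pm^*P_0w_\pm\le200V$.

\smallskip
{\em Step 3: describing the energies.} Let $\nu'=\nu^2/\sqrt V\le\nu$. For every union $U$ of at most $2q$ shapes fix, independently of $x$, a smallest cover of radius $\nu'$ of the set
\[
\big\{(\sqrt{w^*P_jw})_{0\le j\le n}:\ w\in\IC^U,\ \|w\|^2\le200\,t/q\big\}.
\]
After rescaling $w$, Theorem \ref{thm:known} applies with $R=400\,\psi(2q)\,t/q$.

We have $\gamma\psi(2q)\le8q\kappa$. Indeed, $\psi(2q)^2\le8q\kappa$ if $2q\kappa\le1$, and $\psi(2q)\le4q\kappa$ otherwise. Using also $\psi(2q)\le2q\psi(1)$, $\kappa t^2\le\tau^2$ and (\ref{q}), we find
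\[
\frac{R}{\nu'^2}=400\Big(\frac{\psi(2q)\,t}{q\nu^2}+\frac{\gamma\psi(2q)\,t^2}{q^2\nu^4}\Big)\le400\Big(\frac{2\tau}{\nu^2}+\frac{8\tau^2}{q\nu^4}\Big)\le\frac{4000\,\tau}{\nu^2}.
\]
So each cover has at most $\exp(C\tau\Lambda^2\nu^{-2})$ centers.

If both $\|w_\pm\|^2\le200\,t/q$, let $y^+$ and $y^-$ be centers that approximate the points belonging to $w_+$ and $w_-$, and define $\widehat Z\in\IR^n$ by
\[
\widehat Z_j=2+\big((y_j^+)^2-(y_0^+)^2\big)-\big((y_j^-)^2-(y_0^-)^2\big).
\]
Otherwise put $\widehat Z=0$. There are at most $e^{2q\Lambda}$ sets $U$. Hence the random vector $\widehat Z$ takes values in a set $\cE$ that does not depend on $x$, with
\begin{equation}\label{count}
\ln|\cE|\le C\tau\Lambda^2\nu^{-2}.
\end{equation}
On the event (\ref{good}), for $l\in\{0,j\}$,
\[
|w_\pm^*P_lw_\pm-(y_l^\pm)^2|\le2\nu'\sqrt{200(Z_j+V)}+\nu'^2\le C\big(\nu\sqrt{Z_j}+\nu^2\big).
\]
Together with (\ref{polar}), this shows that for each $j$, with probability at least $0.97$,
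\begin{equation}\label{approx}
|\widehat Z_j-Z_j|\le C\big(\nu\sqrt{Z_j}+\nu^2\big).
\end{equation}

\smallskip
{\em Step 4: taking medians.} Let $r$ be the least odd integer with $r\ge3\Lambda$. Let $\widetilde Z$ be the coordinatewise median of $r$ independent copies of $\widehat Z$. By Hoeffding's inequality, $\widetilde Z_j$ violates the bound (\ref{approx}) with probability at most $e^{-2r(0.47)^2}<1/n$. So some realization of $\widetilde Z$ satisfies it for every $j$.

For $a\ge0$ and $b>0$ one has $|\sqrt a-\sqrt b|\le\min\{\sqrt{|a-b|},\,|a-b|/\sqrt b\}$. Using the first bound if $Z_j\le\nu^2$ and the second otherwise, we get
\[
\Big|\sqrt{\max\{\widetilde Z_j,0\}}-\sqrt{Z_j}\Big|\le C\nu\qquad\text{for all }j .
\]
There are at most $|\cE|^r$ possible vectors $\widetilde Z$, and (\ref{count}) completes the proof.
\end{proof}

\section{Inverse Born scattering}\label{sec4}

\subsection{Restricted isometry of the response matrix}

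In this subsection the antennas are i.i.d.\ with any distribution, and $g$ in (\ref{rm}) is any measurable kernel with $|g|\le1$. The exact Green function, suitably scaled, is included when the antennas stay away from the grid. Write $g_k(\ba)=g(\ba,\br_k)$ and define
\[
\Gamma_{kl}=\IE\,\overline{g_k(\ba)}g_l(\ba),\qquad\Gamma'_{kl}=\IE\,\big(\overline{g_k(\ba)}g_l(\ba)\big)^2,\qquad\Sigma=\Gamma\circ\Gamma,
\]
where $\circ$ is the entrywise product. For independent antennas $\ba,\ba'$,
\[
X^*\Sigma X=\IE\Big|\sum_kg_k(\ba)g_k(\ba')X_k\Big|^2
\]
is the mean energy that the filled aperture would record. Fix any
\[
\beta\ge\max\{1,\|\Gamma\|,\|\Gamma'\|\}.
\]

\begin{theorem}\label{thm:rip}
Let $\cD$ be any dictionary on $\cM$, let $1\le t\le s$ be integers, $0<\delta<1$ and $\Lambda=\ln(mn|\cD|/\epsilon)$. Suppose
\begin{equation}\label{cond}
n^2\ge C\delta^{-2}\Lambda^{10}\Big(n+\sqrt{nts/\beta}+s/\beta\Big).
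\end{equation}
Then, with probability at least $1-\epsilon$,
\[
\big|\,\|\bA X\|^2-X^*\Sigma X\,\big|\le\delta\beta\|X\|^2
\]
for all $X$ supported in a union of at most $t$ shapes whose cardinalities add up to at most $s$.
\end{theorem}

\begin{proof}
Let $d=\lceil s/t\rceil\le2s/t$. Cut each shape $Q$ into $\lceil|Q|/d\rceil$ pieces of at most $d$ points. The pieces form a dictionary $\cD'$ with $\ln|\cD'|\le\ln(m|\cD|)\le\Lambda$, and every admissible support lies in at most $2t$ pieces. So it suffices to prove
\begin{equation}\label{goal}
\|\bA^*\bA-\Sigma\|_{\cD',2t}\le\delta\beta .
\end{equation}

Let $G_i$ be the matrix with entries $\overline{g_k(\ba_i)}g_l(\ba_i)$, and let $D_i=\operatorname{diag}(g_k(\ba_i))$. Then $H\circ G_i=D_i^*HD_i$ for every $H$, and
\[
\bA^*\bA=\frac1{n^2}\sum_{i,j}G_i\circ G_j .
\]
In particular $0\preceq\Gamma\circ G_i\preceq\beta I$, and so $0\preceq\Sigma\preceq\beta I$.

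Fix a set $J\subset\{1,\dots,n\}$ of size $\lfloor n/2\rfloor$, with complement $J'$. Both have at least $n/3$ elements. Put $\Gamma_J=|J|^{-1}\sum_{i\in J}G_i$ and $E_J=\Gamma_J-\Gamma$, and likewise for $J'$. Then
\begin{equation}\label{split}
\Gamma_J\circ\Gamma_{J'}-\Sigma=\Gamma\circ E_J+\Gamma\circ E_{J'}+E_J\circ E_{J'} .
\end{equation}

\smallskip
{\em Step 1: the linear terms.} Apply Theorem \ref{thm:sum} to $\beta^{-1}\Gamma\circ G_i$, with the dictionary $\{\cM\}$, one shape and $\kappa=1$. Since $n\ge\Lambda^5$, it gives
\[
\|\Gamma\circ E_J\|+\|\Gamma\circ E_{J'}\|\le C\beta\sqrt{\Lambda^5/n}
\]
except with probability $2e^{-4\Lambda}$.

\smallskip
{\em Step 2: the receivers.} We have $G_i\succeq0$ and $\|G_i\|_{(q)}\le q$. Apply Theorem \ref{thm:sum} to the $G_i$, $i\in J$, with singletons and $\kappa=1$. Here $\mu\le3\beta$. A union bound over $1\le u\le m$ shows that, except with probability $me^{-4\Lambda}$,
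\begin{equation}\label{one}
\|E_J\|_{(u)}\le\beta\big(\sqrt{u\kappa_0}+u\kappa_0\big)\quad\text{for all }u\in\IN,\qquad\kappa_0=\frac{C\Lambda^5}{\beta n}.
\end{equation}

\smallskip
{\em Step 3: the transmitters.} Condition on antennas in $J$ for which (\ref{one}) holds. The matrices
\[
M_j=\beta^{-1}D_j^*E_JD_j,\qquad j\in J',
\]
are then i.i.d. Since $E_J\succeq-\beta I$ and $D_j$ is a diagonal contraction, they satisfy (\ref{hyp}) for $\cD'$ with $\kappa=d\kappa_0$. Their mean $\beta^{-1}(\Gamma\circ\Gamma_J-\Sigma)$ has norm at most one, and their average minus their mean is $\beta^{-1}E_J\circ E_{J'}$. Apply Theorem \ref{thm:sum} with $2t$ shapes. Now
\[
\tau=2+2t(\sqrt\kappa+\kappa),\qquad\theta\le\frac{3\tau\Lambda^5}{n}\le\frac{C\Lambda^{10}}{n^2}\Big(n+\sqrt{nts/\beta}+s/\beta\Big),
\]
and $\|E_J\circ E_{J'}\|_{\cD',2t}\le C\beta(\sqrt\theta+\theta)$ except with probability $e^{-4\Lambda}$.

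Call $J$ bad if the norm $\|\cdot\|_{\cD',2t}$ of (\ref{split}) exceeds $\delta\beta/4$. If the constant in (\ref{cond}) is large enough, Steps 1--3 show that each $J$ is bad with probability at most $(m+3)e^{-4\Lambda}$.

\smallskip
{\em Step 4: one array for both tasks.} By symmetry, the average of $\Gamma_J\circ\Gamma_{J'}$ over all $J$ of size $\lfloor n/2\rfloor$ is
\[
W=\frac1{n(n-1)}\sum_{i\ne j}G_i\circ G_j .
\]
The matrix (\ref{split}) always has norm at most $m$, being a difference of positive semidefinite matrices of trace at most $m$. Also $\delta\ge1/n$ by (\ref{cond}). By Markov's inequality, the fraction of bad $J$ is at most $\delta/(4m)$ except with probability $4mn(m+3)e^{-4\Lambda}$. In that case $\|W-\Sigma\|_{\cD',2t}\le\delta\beta/2$.

Finally, with $W'=n^{-1}\sum_iG_i\circ G_i$,
\[
\bA^*\bA-\Sigma=\frac{n-1}n(W-\Sigma)+\frac1n(W'-\Sigma).
\]
Step 2 applies equally to the matrices $G_i\circ G_i$, whose mean is $\Gamma'$. Used for the single value $u=2td$, it gives $\|W'\|_{\cD',2t}\le\beta\tau$ except with probability $e^{-4\Lambda}$. The last term then contributes at most $\beta\tau/n\le\delta\beta/2$, which proves (\ref{goal}). The total failure probability is at most $(4mn(m+3)+1)e^{-4\Lambda}\le\epsilon$.
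\end{proof}

\subsection{Targets on the grid}

We return to the kernel (\ref{green}) and the sensor ensemble. The points $\bb_i=\ell\ba_i/(\lambda z_0)$ are uniform in $[0,1/\rho]^2$. For a finite complex measure $\sigma$ on the target plane put
\[
F_\sigma(y)=\int e^{i\omega|\br|^2/z_0}\,e^{-2\pi i\,y\cdot\br/\ell}\,d\sigma(\br).
\]
Expanding the squares in (\ref{green}) gives
\begin{equation}\label{fourier}
\int g(\ba_i,\br)g(\ba_j,\br)\,d\sigma(\br)=e^{i\omega(|\ba_i|^2+|\ba_j|^2)/(2z_0)}F_\sigma(\bb_i+\bb_j).
\end{equation}
We write $F_X$ when $\sigma$ has masses $X_k$ at the points $\br_k$. This function is $\IZ^2$-periodic, with norm $\|X\|$ in $L^2([0,1]^2)$. Thus
\begin{equation}\label{sigma}
X^*\Sigma X=\int_{[0,1]^2}|F_X|^2\varphi,
\end{equation}
where $\varphi$ is the density of $\bb_1+\bb_2$ modulo $\IZ^2$.

In the same way, $\|\Gamma\|$ and $\|\Gamma'\|$ are bounded by the suprema of the densities of $\bb_1$ and $2\bb_1$ modulo $\IZ^2$. So we may take
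\[
\beta=\big(\rho\lceil1/\rho\rceil\big)^2,
\]
which is at most $4$ when $\rho\le2$. If $1/\rho\in\IN$, then $\beta=1$ and $\Sigma=I$. If $\rho<2$, then
\begin{equation}\label{alpha}
\Sigma\succeq\alpha I,\qquad\alpha=\min\{1/2,\,1-\rho/2\}^2 .
\end{equation}
To see this, consider one coordinate. For $\rho\le1$, the density of $\bb_1$ modulo $1$ is at least $\rho\lfloor1/\rho\rfloor\ge1/2$, and convolution preserves this bound. For $1\le\rho<2$, the sum has density $\rho(1-|\rho y-1|)_+$ on $\IR$. This is at least $1-\rho/2$ on the unit interval centered at $1/\rho$.

\begin{proof}[Proof of Result A]
By Lemma \ref{lem:tiles} in Appendix \ref{app:tiles}, a set $S$ meets at most $18\ext(S)/n$ tiles. Apply Theorem \ref{thm:rip} to the tiles, with $t=\lfloor18c\,\delta^2n/\Lambda_0^{10}\rfloor$ and $s=th^2\le4nt$. (If $t=0$ there is nothing to prove.) Here $\Lambda\le2\Lambda_0$ and $n+\sqrt{nts}+s\le7nt$, so (\ref{cond}) holds when $c$ is small.
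\end{proof}

\begin{remark}
Let $1/\rho\in\IN$. Thin objects can have a large extent and still fall under Theorem \ref{thm:rip}. Take as shapes the sets of grid points within distance $\ell$ of a segment joining two grid points. There are at most $m^2$ of them. Up to logarithms, the RIP then holds on all unions of $n$ such segments of total length $n^2\ell$. At the other extreme, singletons give $t=s$ and the ordinary RIP of order $c\,\delta^2n^{3/2}/\Lambda_0^{10}$, provided $n\ge C\delta^{-2}\Lambda_0^{10}$.
\end{remark}

For a partition $\cD$, let $e_t(X)$ be the sum of the block norms $\|X_Q\|$ with the $t$ largest omitted. The next lemma is the usual argument of \cite{CRT,EM}, written so that the reference matrix need not be the identity.

\begin{lemma}\label{lem:bp}
Let $\cD$ be a partition and $\bB$ a linear map from $\IC^m$ to a Hilbert space. Suppose $\|\bB^*\bB-\Sigma'\|_{\cD,2t}\le\alpha/36$ for some $\alpha>0$ and some $\Sigma'\succeq\alpha I$. If $\|\bB X-Y\|\le\eta$, then every minimizer $\widehat X$ of $\|Z\|_{2,1}$ subject to $\|\bB Z-Y\|\le\eta$ satisfies
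\[
\|\widehat X-X\|\le4\eta/\sqrt\alpha+e_t(X)/\sqrt t .
\]
\end{lemma}

\begin{proof}
Let $H=\widehat X-X$, and let $S$ be the union of the $t$ largest blocks of $X$. From $\|\widehat X\|_{2,1}\le\|X\|_{2,1}$ we get
\[
\|H\|_{2,1}\le2\|H_S\|_{2,1}+2e_t(X)\le2\sqrt t\,\|H\|+2e_t(X).
\]
Sort the blocks of $H$ by decreasing norm and group them $t$ at a time into vectors $H_0,H_1,\dots$. Then $\|H_{i+1}\|\le\|H_i\|_{2,1}/\sqrt t$, so $\sum_i\|H_i\|\le3\|H\|+2e_t(X)/\sqrt t$. Any two groups occupy at most $2t$ blocks. Therefore
\[
\alpha\|H\|^2\le H^*\Sigma'H\le\|\bB H\|^2+\frac\alpha{36}\Big(\sum_i\|H_i\|\Big)^2 .
\]
Since $\|\bB H\|\le2\eta$, this gives $\|H\|\le2\eta/\sqrt\alpha+\|H\|/2+e_t(X)/(3\sqrt t)$.
\end{proof}

\begin{theorem}\label{thm:bp}
Let $\rho<2$, and let $\cD$ be a partition of $\cM$ into sets of at most $d$ points. Put $s=td$ and suppose
\[
n^2\ge C_\rho\Lambda_0^{10}\big(n+\sqrt{nts}+s\big).
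\]
With probability at least $1-\epsilon$, for all $X\in\IC^m$ and all $Y$ with $\|\bA X-Y\|\le\eta$, every solution of (\ref{bp}) satisfies
\[
\|\widehat X-X\|\le C_\rho\eta+e_t(X)/\sqrt t .
\]
\end{theorem}

\begin{proof}
Use Theorem \ref{thm:rip} with $2t$, $2s$ and $\delta=\alpha/144$, where $\alpha$ is given by (\ref{alpha}). Then apply Lemma \ref{lem:bp} with $\bB=\bA$ and $\Sigma'=\Sigma$.
\end{proof}

Result B is the case of the tiles. As in the proof of Result A, we may take $t$ to be a small multiple of $n/\Lambda_0^{10}$, and Lemma \ref{lem:tiles} gives $e_t(X)=0$.

\begin{remark}\label{rmk:half}
Let $\rho>2$. Choose $X$ on $s$ consecutive points of a row so that $|F_X(y)|=|\sin\pi(y_1-1/\rho)|^{s-1}$. The moduli of its entries are binomial probabilities, so $\|X\|\ge s^{-1/2}$. All sums $\bb_i+\bb_j$ lie in $[0,2/\rho]^2$, and hence $\|\bA X\|\le\sin^{s-1}(\pi/\rho)$ for every array in the aperture. Any method of recovery therefore amplifies noise exponentially in the length of the object.
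\end{remark}

For overlapping shapes we use the block form of Orthogonal Matching Pursuit (OMP), with the standard greedy analysis (see \cite{HZM}). Start from $X^0=0$. Given $X^k$, select a shape $Q$ that maximizes $\|(\bA^*(Y-\bA X^k))_Q\|$. Let $X^{k+1}$ be a least squares solution on the union of the shapes selected so far.

\begin{theorem}\label{thm:omp}
Let $\rho<2$, and let $\cD$ be any dictionary whose shapes have at most $d$ points. Let $s=td$, $0<\zeta\le1/e$ and $\Lambda=\ln(mn|\cD|/\epsilon)$. Suppose
\[
n^2\ge C_\rho\Lambda^{10}\big(n+\sqrt{nts}+s\big)\ln(1/\zeta),
\]
and put $K=\lceil20\alpha^{-1}t\ln(1/\zeta)\rceil$. With probability at least $1-\epsilon$, for all $X$ supported in $t$ shapes and all $Y$ with $\|\bA X-Y\|\le\eta$,
\[
\|X^K-X\|\le C_\rho\big(\eta+\zeta\|Y\|\big).
\]
\end{theorem}

\begin{proof}
Theorem \ref{thm:rip} with $\delta=\alpha/8$ gives $\frac\alpha2\|Z\|^2\le\|\bA Z\|^2\le5\|Z\|^2$ for all $Z$ supported in $t+K$ shapes. Write $e=Y-\bA X$, $r_k=Y-\bA X^k$ and $H=X-X^k$, and let $b=\max_Q\|(\bA^*r_k)_Q\|^2$. The vector $\bA^*r_k$ vanishes on the shapes already selected. Since $e=r_k-\bA H$,
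\[
\|r_k\|^2-\|e\|^2=2\re\langle\bA^*r_k,H\rangle-\|\bA H\|^2\le2\sqrt{tb}\,\|H\|-\frac\alpha2\|H\|^2\le\frac{2tb}\alpha .
\]
Comparing $X^{k+1}$ with $X^k+\frac15(\bA^*r_k)_Q$ shows that $\|r_{k+1}\|^2\le\|r_k\|^2-b/5$. Hence
\[
\|r_{k+1}\|^2-\|e\|^2\le\Big(1-\frac\alpha{10t}\Big)\big(\|r_k\|^2-\|e\|^2\big),
\]
and $\|r_K\|\le\eta+\zeta\|Y\|$. Finally, $\sqrt{\alpha/2}\,\|X^K-X\|\le\|r_K\|+\eta$.
\end{proof}

\subsection{Targets off the grid}

Now the scene is a finite complex measure $\sigma$, with total variation $\|\sigma\|$. Its response matrix $Y^\sigma$ has as entries the integrals (\ref{fourier}) divided by $n$. The grid serves only for computation, and we choose $\ell=\lambda z_0/(2A)$, that is, $\rho=2$. By (\ref{fourier}), the filled aperture measures exactly the function $F_\sigma$ on $[0,1]^2$.

Fix a nonzero smooth taper $\chi$ with $0\le\chi\le1$ and compact support $\Omega\subset(0,1)^2$, and write $\Omega'=[0,1]^2\setminus\Omega$. The taper may equal one on any given compact subset of $(0,1)^2$. We regard the tiles also as the half-open squares $h\ell([0,1)^2+k)$, $k\in\IZ^2$, in the target plane. With $Y^\chi_{ij}=\chi(\bb_i+\bb_j)Y_{ij}$ and the tiles as blocks, consider the convex program
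\begin{equation}\label{bp2}
\min\|Z\|_{2,1}\qquad\text{s.t. }\ \|\bA Z-Y^\chi\|^2+\int_{\Omega'}|F_Z|^2\le\eta^2 .
\end{equation}

\begin{theorem}\label{thm:off}
Let $\rho=2$, $p\ge1$ and $1\le t\le c_\chi n/\Lambda_0^{10}$. With probability at least $1-\epsilon$ the following holds. Let $\sigma$ be carried by $t$ tiles, and suppose that $\cM$ contains the lattice points of these tiles and of their eight neighbors. If
\[
\eta\ge\|Y-Y^\sigma\|+C_{\chi,p}\,n^{-p}\|\sigma\|,
\]
then every solution $\widehat X$ of (\ref{bp2}) satisfies
\[
\|F_{\widehat X}-\chi F_\sigma\|_{L^2([0,1]^2)}\le C_\chi\eta .
\]
\end{theorem}

\begin{proof}
Let $\check\chi(z)=\int\chi(y)e^{2\pi iy\cdot z}\,dy$, a rapidly decreasing function. Expanding $\chi F_\sigma$ in a Fourier series on $[0,1]^2$, we can write $\chi F_\sigma=F_{X^\infty}$ there, where
\[
|X_k^\infty|\le\int|\check\chi(k-\br/\ell)|\,d|\sigma|(\br),\qquad k\in\IZ^2 .
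\]
Let $X$ be the restriction of $X^\infty$ to the $t$ tiles and their neighbors. Every other $k$ satisfies $|k-\br/\ell|\ge h\ge\sqrt n$ for all $\br$ in the $t$ tiles. So, for a suitable $C_{\chi,p}$,
\begin{equation}\label{trunc}
\sup_{[0,1]^2}|F_X-\chi F_\sigma|\le\sum_k|X_k^\infty-X_k|\le\tfrac12C_{\chi,p}\,n^{-p}\|\sigma\| .
\end{equation}
Define $\bB Z=(\bA Z,F_Z|_{\Omega'})\in\IC^{n^2}\oplus L^2(\Omega')$. By (\ref{fourier}) and (\ref{trunc}), $\|\bB X-(Y^\chi,0)\|\le\eta$.

Define $\Sigma'$ by $Z^*\Sigma'Z=\int_{[0,1]^2}|F_Z|^2(\varphi+1_{\Omega'})$. By (\ref{sigma}), $\bB^*\bB-\Sigma'=\bA^*\bA-\Sigma$. For $\rho=2$ the density $\varphi$ is continuous and positive on $(0,1)^2$. Hence $\Sigma'\succeq\alpha_\chi I$, where $\alpha_\chi=\min\{1,\min_\Omega\varphi\}>0$.

Apply Theorem \ref{thm:rip} to unions of $18t$ tiles, with $\beta=4$ and $\delta=\alpha_\chi/144$. Since $e_{9t}(X)=0$, Lemma \ref{lem:bp} gives $\|\widehat X-X\|\le4\eta/\sqrt{\alpha_\chi}$. Parseval's identity and (\ref{trunc}) finish the proof.
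\end{proof}

\section{Conclusions}

In the Born and paraxial model, with an aperture above half the Rayleigh value, one random array of $n$ antennas stably recovers all grid scenes of extent up to $n^2/\Lambda_0^{10}$, times a constant depending on $\rho$. This follows from a two-sided estimate for the response matrix, which is the RIP when $1/\rho\in\IN$. Off the grid, the same number of antennas reproduces the tapered data of the filled aperture. The main new tool is Theorem \ref{thm:sum}, in which the dimension of a block enters only through $\kappa$ and a logarithm.

We have not settled the RIP of order $n^2$ for unstructured point targets. We do not know whether the term $\sqrt{nts/\beta}$ in (\ref{cond}) is needed; it dominates $s/\beta$ when the objects are on average smaller than $\beta n$ cells. Our decoders for extended targets use the block structure, and we make no claim for ordinary BP at the quadratic rate. The power $10$ of the logarithm has not been optimized, so the results describe scaling laws rather than arrays of practical size.

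\appendix

\section{Proof of Proposition \ref{prop:chain}}\label{app:chain}

We use two standard facts about independent random signs $\varepsilon_j$ \cite{LT}. Let $T'\subset\IR^n$ lie in the Euclidean ball of radius $R$ about the origin, with Euclidean covering numbers $\cN_2(T',v)$, and let $\Xi=\sup_{z\in T'}|\sum_j\varepsilon_jz_j|$. Dudley's chaining, stopped at scale $R/\sqrt n$, and the concentration of Rademacher processes give
\[
\IE\,\Xi\le CR+C\int_{R/\sqrt n}^R\sqrt{\ln\cN_2(T',v)}\,dv,\qquad\|\Xi\|_{L^p}\le\IE\,\Xi+C\sqrt p\,R .
\]

Let $\Theta$ be the supremum in the proposition, and let $p=4\Lambda$. Condition on $Z_1,\dots,Z_n$ and put
\[
T'=\{(Z_j(x))_j:x\in\cX\},\qquad V=\sup_x\sum_jZ_j(x)\le n(\mu+\Theta).
\]
We may take $R=\sqrt{V\Delta}$. For $z,z'\in T'$,
\[
\|z-z'\|\le2\sqrt V\max_j\Big|\sqrt{z_j}-\sqrt{z_j'}\Big| .
\]
The covering hypothesis therefore gives $\ln\cN_2(T',v)\le16R^2/v^2$. So the conditional $L^p$ norm of $\Xi$ is at most $C\Lambda\sqrt{V\Delta}$. By symmetrization,
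\[
\|\Theta\|_{L^p}\le\frac2n\|\Xi\|_{L^p}\le\frac{C\Lambda\sqrt\Delta}n\|V\|_{L^p}^{1/2}\le C\sqrt{\theta'\big(\mu+\|\Theta\|_{L^p}\big)} .
\]
Since $\Theta$ is bounded, it follows that $\|\Theta\|_{L^p}\le C(\sqrt{\mu\theta'}+\theta')$. By Markov's inequality, $\Theta\le e\|\Theta\|_{L^p}$ with probability at least $1-e^{-p}$. \qed

\section{Counting tiles}\label{app:tiles}

\begin{lemma}\label{lem:tiles}
A finite set $S\subset\IZ^2$ meets at most
\[
6|S|/h^2+18|\partial S|/h+9\comp(S)\le18\ext(S)/n
\]
tiles.
\end{lemma}

\begin{proof}
Let $Q$ be a tile that meets $S$, and let $Q^*$ be the union of $Q$ and its eight neighbors. Choose a component of $S$ that meets $Q$. If it lies inside $Q^*$, then it meets at most nine tiles. So at most $9\comp(S)$ tiles are of this kind.

Otherwise a path in $S$ starts in $Q$ and leaves $Q^*$. Before leaving, it visits at least $h$ rows or at least $h$ columns of $Q^*$. Each visited row or column of $Q^*$ either lies in $S$ or contains a pair counted by $|\partial S|$. Thus $Q^*$ contains at least $3h^2/2$ points of $S$ or at least $h/2$ such pairs. Every point and every pair belongs to at most nine squares $Q^*$, which gives the other two terms. The last inequality follows from $h\ge\sqrt n$.
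\end{proof}

\end{document}
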